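# A Sharp Limit on Signal Strength in Connected Gaussian Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The consistency theorem of Xu, Jia, and Liang (2019) for learning moral graphs from $n$ observations assumes that every nonzero regression coefficient is at least of order $n^{-\kappa}$, for conditioning sets of size up to $n/\log n$. This letter determines how large a connected gaussian network can be under that assumption. We prove that every gaussian Bayesian or Markov network with variances at most one and a connected component of $N\ge2$ nodes has two nodes, and a set of at most $m$ nodes not separating them, for which the conditional covariance is $O(1/\min(m+1,N))$. This order is optimal. Partial correlations obey the same bound up to a factor polylogarithmic in the variance inflation. Consequently, for faithful gaussian networks with conditional variances bounded above and below, the assumption confines every connected component to $O(n^\kappa)=o(\sqrt n)$ nodes, and this order is attained. For mixed data we obtain only the weaker bound $O(n^{2\kappa})$, under curvature and signal conditions on the regressions.

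## 1. Introduction

A Bayesian network encodes conditional independence through a directed acyclic graph (DAG). Constraint-based algorithms learn the network, or its moral graph, by testing for conditional independence. Their guarantees usually require the dependencies permitted by the graph to be bounded away from zero. This requirement is called strong faithfulness (Zhang & Spirtes, 2003; Kalisch & Bühlmann, 2007).

The $p$-learning algorithm of Xu, Jia, and Liang (2019) conditions on screened supersets of Markov blankets, which may have as many as $n/\log n$ elements. Its identifiability condition therefore imposes a margin $n^{-\kappa}$, with $\kappa<1/2$, at all orders up to $n/\log n$. The conditioning sets are thus much larger than the reciprocal of the margin. The consistency theorem also has a dimension exponent $\delta$, a sparsity exponent $b$, and a spectral exponent $\tau$. To see how far these can be improved, one must know which networks admit such a margin.

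Earlier work on this question falls into two groups. The first studies the geometry of strong faithfulness. Uhler, Raskutti, Bühlmann, and Yu (2013), the closest work to ours, showed that it fails on a large fraction of the parameter space for trees, cycles, and certain bipartite graphs. Drton, Henckel, Hollering, and Misra (2024) studied when one violation forces another. Volume bounds leave open the possibility that well-chosen parameters on a well-chosen graph have a large margin.

The second group uses the chain rule for information. A dependence of size $\lambda$ uses about $\lambda^2$ of a bounded budget, which leads to bounds of order $m^{-1/2}$ after $m$ conditioning steps. This argument underlies correlation rounding (Raghavendra & Tan, 2012) and greedy neighborhood selection (Bresler, 2015). For the average conditional covariance of binary variables, the order $m^{-1/2}$ is optimal (Jain, Koehler, & Risteski, 2019).

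In this letter, we show that for gaussian networks with variances at most one, the best possible conditional-covariance margin has order $1/m$ whenever some component has more than $m$ nodes. The upper bound holds for every graph and every choice of parameters. To our knowledge, no bound of this order was known in this generality, even for complete graphs.

The proof tracks signs. Inside any covariance matrix, we either find a small conditional covariance directly or drive one through zero in small steps. A decomposition along cut vertices then transfers the result from complete graphs to arbitrary graphs, where the pair must also remain unseparated.

It follows that the gaussian networks covered by the identifiability condition, if faithful and with conditional variances bounded above and below, consist of independent blocks of $O(n^\kappa)$ variables. Raising $b$ or $\tau$ beyond $\kappa$ admits no further network.

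Section 2 reviews the definitions. Section 3 states the bound and derives its consequences for $p$-learning, with the main proof deferred to the appendix. Section 4 gives the extremal examples, and section 5 discusses what remains open.

## 2. A Brief Review of Separation and Strong Faithfulness

Let $G$ be a DAG or an undirected graph. A *triple* $(i,j\mid S)$ consists of two distinct nodes and a set containing neither. It is *active* if $S$ does not separate $i$ from $j$. For DAGs, separation means d-separation, and we use the moralization criterion (Lauritzen, 1996): the triple is active if and only if a path avoiding $S$ joins $i$ and $j$ in the moral graph of the subgraph induced by $\mathrm{An}(\{i,j\}\cup S)$. Here $\mathrm{An}(U)$ consists of $U$ and its ancestors. The components of a DAG are those of its skeleton.

A random vector $X$ is *Markov* to $G$ if $X_i\perp X_j\mid X_S$ for every inactive triple. It is *faithful* if, in addition, this independence fails for every active triple.

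All gaussian vectors below are centered and have positive definite covariance $\Sigma$. Write
$$
\sigma_{ij|S}=\operatorname{Cov}(X_i,X_j\mid X_S),\qquad
\rho_{ij|S}=\frac{\sigma_{ij|S}}{\sqrt{\sigma_{ii|S}\,\sigma_{jj|S}}},\qquad
\beta_{ij|S}=\frac{\sigma_{ij|S}}{\sigma_{jj|S}}.
$$
Thus $\beta_{ij|S}$ is the coefficient of $X_j$ when $X_i$ is regressed on $X_j$ and $X_S$.

The *margins of order $m$* are
$$
\gamma_m=\min|\sigma_{ij|S}|,\qquad \lambda_m=\min|\rho_{ij|S}|,
$$
with minima over active triples having $|S|\le m$. The *variance inflation* is
$$
\Phi_m=\max\{\sigma_{ii}/\sigma_{ii|S}: i\notin S,\ |S|\le m\}.
$$
We drop the subscript $m$ when $|S|$ is unrestricted. Matrix norms are operator norms.

## 3. The Size of Strongly Faithful Networks

### 3.1 The Main Bound.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $X$ be gaussian and Markov to a DAG or undirected graph having a connected component of $N\ge2$ nodes. Let $m\ge0$ and $m_*=\min(m+1,N)$.*

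*i. If all variances are at most one, then $\gamma_m\le C/m_*$.*

*ii. For arbitrary variances, $\lambda_m\le C(1+\log\Phi_m)^3/m_*$.*

Part i requires no condition on sparsity, eigenvalues, or signs. Section 4.1 shows that it is sharp for every $m$ and $N$, and that part ii is sharp when $\Phi_m$ is bounded. Section 4.3 shows that the power of the logarithm cannot be less than one.

### 3.2 Consequences for the $p$-Learning Algorithm.

Fix $0<\kappa<1/2$, $c_0,c_1>0$, and $0<\nu\le1/3$. Put $m_n=\lfloor c_1n/\log n\rfloor$, and consider these conditions on a $p$-dimensional vector $X$:

- **A.** *Faithfulness:* $X$ is gaussian and faithful to a DAG.
- **D.** *Identifiability:* every nonzero $\beta_{ij|S}$ with $|S|\le m_n$ satisfies $|\beta_{ij|S}|\ge c_0n^{-\kappa}$.
- **E.** *Nondegeneracy:* $\nu\le\sigma_{ii|S}\le1$ whenever $i\notin S$ and $|S|\le m_n$.

Conditions A and D are gaussian versions of the like-named conditions of Xu et al. (2019). Their tail condition E4 bounds variances from above. Their curvature condition E3, with its constant bounded away from zero, bounds conditional variances from below. A common rescaling, which preserves regression coefficients, then gives E. We assume neither their sparsity condition C, that Markov blankets have size $O(n^b)$, nor the spectral bound $\|\Sigma\|=O(n^\tau)$ in E6.

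We use the thresholded form of $p$-learning, as their appendix does, and omit truncation. Put $t_n=\nu c_0n^{-\kappa}/2$, and let hats denote sample quantities.

a. Set $\hat A_i=\{j\ne i:|\hat\rho_{ij}|>t_n\}$.

b. Set $\hat S_i=\hat A_i\cup\{j\ne i:\hat A_i\cap\hat A_j\ne\emptyset\}$.

c. Join $i$ and $j$ if $|\hat\rho_{ij|S}|>t_n$, where $S$ is the smaller of $\hat S_i\setminus\{j\}$ and $\hat S_j\setminus\{i\}$, with ties broken by index.

**Theorem 2.** *The following hold for the class defined by A, D, and E, for all sufficiently large $n$.*

*i. Component sizes, Markov blanket sizes, and $\|\Sigma\|$ are at most $Cn^\kappa/(\nu c_0)$. If $p$ is at least a sufficiently large multiple of $n^\kappa$, each of the three can have order $n^\kappa$. For every fixed $b>0$, components of this order occur even with blankets of size $O(n^b)$ and all eigenvalues of $\Sigma$ in $[1/5,1]$.*

*ii. Steps a to c return the moral graph with probability at least $1-C'p^2\exp(-c'n^{1-2\kappa})$, where $C',c'>0$ depend only on the fixed constants.*

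*iii. For $p\ge3$, every estimator of the moral graph has worst-case error probability at least $1-(c_0^2n^{1-2\kappa}+\log2)/\log(p-1)$.*

**Proof.** For an active triple with $|S|\le m_n$,
$$
|\rho_{ij|S}|\ge|\sigma_{ij|S}|=|\beta_{ij|S}|\,\sigma_{jj|S}\ge2t_n. \tag{3.1}
$$
By theorem 1, a component of size $N\ge2$ satisfies $\min(m_n+1,N)\le C/(2t_n)$. Since $m_nt_n\to\infty$, eventually $N\le C/(2t_n)$. Blankets lie within components. The matrix $\Sigma$ is block diagonal, and each block has norm at most its trace. This proves the upper bounds in part i. Sections 4.1 and 4.2 give the examples.

For part ii, first run the algorithm with population correlations. Parents and children of $i$ enter in step a, and its spouses have entered by step b. The resulting set contains the blanket of $i$ and lies in its component. Hence every conditioning set in step c has size at most $\min(m_n,n/3)$. The tested triple is active exactly when $j$ is in the blanket of $i$ (Xu et al., 2019, theorem 1). By equation 3.1, the population run is correct.

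This run uses at most $p^2$ deterministic triples. The sample run agrees with it if each corresponding estimate has error less than $t_n$. A gaussian sample partial correlation given $S$ is distributed as an ordinary sample correlation from $n-|S|$ observations with correlation $\rho_{ij|S}$ (Anderson, 2003, chapter 4). Bernstein's inequality for the three sample second moments bounds each error probability by $C'\exp(-c''nt_n^2)$. A union bound gives part ii.

Part iii uses the standard single-edge ensemble (compare Wang, Wainwright, & Ramchandran, 2010). Take the $p-1$ networks with unit variances and one edge $1\to j$ of correlation $c_0n^{-\kappa}$. Each belongs to the class. Its Kullback–Leibler divergence from $N(0,I)$ is $-\frac12\log(1-c_0^2n^{-2\kappa})\le c_0^2n^{-2\kappa}$. Fano's inequality gives the claim. □

For gaussian variables, Xu et al. allow $\log p=O(n^\delta)$ with $\delta<(1-2\kappa)/2$. Parts ii and iii, which are routine once the block structure is known, place the threshold at $1-2\kappa$. This is the exponent familiar from screening in a single linear regression (Fan & Lv, 2008).

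### 3.3 Mixed Data.

For mixed data we combine a graph lemma from the appendix with the usual chain-rule argument. Let $R_i(\xi)$ be the convex population risk of the generalized linear model for $X_i$. Let $\xi_{i,S}$ minimize it among coefficients supported on $S$ and the intercept.

**Proposition 1.** *Let a DAG have a component of $N$ nodes. Suppose there are $c_2,\beta,\Delta>0$ such that:*

1. *For $|S|\le m+1$, $R_i(\xi)-R_i(\xi_{i,S})\ge c_2\|\xi-\xi_{i,S}\|^2$ whenever $\xi$ is supported on $S$ and the intercept and $\|\xi-\xi_{i,S}\|\le\beta$.*
2. *For $|S|\le m+1$, $R_i(\xi_{i,\emptyset})-R_i(\xi_{i,S})\le\Delta$.*
3. *For every active $(i,j\mid S)$ with $|S|\le m$, the coefficient of $X_j$ in $\xi_{i,S\cup\{j\}}$ has norm at least $\beta$.*

*Then $\min(m+1,N)\le7+4\Delta/(c_2\beta^2)$.*

**Proof.** Put $k=\lfloor\min(m+1,N)/4\rfloor$. We may assume $k\ge2$. Take $W,S,H$ from lemma 7 and fix $i\in W$. Starting from $S$, add the other nodes of $W$ as predictors in nonincreasing order of their distance from $i$ in $H$. A shortest path shows that each new node forms an active triple with $i$ and the current predictors. The minimizer therefore moves by at least $\beta$, and by convexity the risk drops by at least $c_2\beta^2$. Thus $(k-1)c_2\beta^2\le\Delta$. □

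One may take $\Delta$ to be the logarithm of the number of levels for a discrete response, and half the variance for a continuous response with unit dispersion. With $c_2,\Delta$ fixed, $m=m_n$, and $\beta=c_0n^{-\kappa}$, components have $O(n^{2\kappa})=o(n)$ nodes.

## 4. Extremal Examples

### 4.1 An Equicorrelated Network.

Take a complete DAG and $X_i=(Z_0+Z_i)/\sqrt2$ for $1\le i\le N$, where the $Z_i$ are independent standard gaussians. Since $\operatorname{Var}(Z_0\mid X_S)=1/(|S|+1)$,
$$
\sigma_{ij|S}=\frac1{2(|S|+1)},\qquad
\rho_{ij|S}=\beta_{ij|S}=\frac1{|S|+2},\qquad
\frac12\le\sigma_{ii|S}\le1.
$$
Hence $\lambda_m\ge\gamma_m\ge1/(2m_*)$ and $\Phi_m\le2$, matching theorem 1.

For $N=\lfloor n^\kappa/c_0\rfloor$, conditions A, D, and E hold. Blankets have size $N-1$, and $\|\Sigma\|=(N+1)/2$. Here and in the next example, isolated nodes can be added to reach dimension $p$.

### 4.2 A Sparse Network with Bounded Spectrum.

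Take the complete $q$-ary tree of depth $d$, with $q\ge2$, and attach a new leaf to every node. Let $A_0$ and $A_1$ be the adjacency matrices of the old and new edges. Then $\|A_0\|\le2\sqrt q$ and $\|A_1\|=1$. Define
$$
\Sigma^{-1}=3I-Q,\qquad Q=\frac{A_0}{2\sqrt q}+A_1.
$$
The eigenvalues of $\Sigma$ lie in $[1/5,1]$, and conditional variances lie in $[1/3,1]$. Orient the edges away from the root. There are no colliders, so the law is Markov to this DAG, whose blankets have at most $q+2$ nodes.

The conditional covariance matrix given $X_S$ is $\frac13\sum_{t\ge0}(Q_{S^cS^c}/3)^t$, and all its terms are nonnegative. An active pair is joined in $S^c$ by a path with at most $2d$ old edges and two new edges. Therefore
$$
\gamma\ge\frac1{27(36q)^d}\ge\frac1{27\cdot36^d\,N}.
$$
Given $b>0$, take $d=\lceil\kappa/b\rceil$ and $q=\lfloor\epsilon n^{\kappa/d}\rfloor$ for a sufficiently small fixed $\epsilon>0$. Then A, D, and E hold, $N\asymp n^\kappa$, and blankets have size $O(n^b)$.

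### 4.3 A Nearly Collinear Network.

On a complete DAG, take the Cauchy matrix $\Sigma_{ij}=1/(x_i+x_j)$ with $x_i=1+i/N$. Eliminating one index at a time gives the classical identity
$$
\sigma_{ij|S}=\frac1{x_i+x_j}\prod_{k\in S}\frac{(x_i-x_k)(x_j-x_k)}{(x_i+x_k)(x_j+x_k)}.
$$
Thus $|\rho_{ij|S}|=2\sqrt{x_ix_j}/(x_i+x_j)\ge2\sqrt2/3$ for every triple. Also,
$$
\sqrt\Phi\le\max_i\frac{(4N)^{N-1}}{(i-1)!\,(N-i)!}\le\frac{(8N)^{N-1}}{(N-1)!}=e^{O(N)}.
$$
So the exponent 3 in theorem 1.ii cannot be replaced by any number below 1.

## 5. Discussion

For faithful gaussian networks with conditional variances bounded above and below, the identifiability condition of Xu et al. (2019) permits components of order $n^\kappa$ and no larger. This limits the guarantee. It does not show that $p$-learning fails on larger components. A theorem covering them within this model must weaken D, for example by imposing it only on the triples that the algorithm tests. The obstruction also depends on the order of conditioning: when the margin is required only at a small order $m$, theorem 1 gives only $O(1/(m+1))$.

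Three questions remain open. For mixed data, we do not know whether the exponent $2\kappa$ can be lowered to $\kappa$. The best power of $\log\Phi_m$ lies between one and three. Finally, section 4.2 does not determine the optimal margin when blanket sizes stay bounded as $N$ grows.

## Appendix: Proof of Theorem 1

We first treat complete graphs (lemmas 1 to 3), then undirected graphs (lemmas 4 to 6), and finally DAGs and restricted conditioning order (lemma 7).

We use the following consequence of the paving theorem (Marcus, Spielman, & Srivastava, 2015, theorem 6.1). This one-block form goes back to Bourgain and Tzafriri (1987).

**Paving.** *For each $\epsilon\in(0,1)$, there is $\theta(\epsilon)>0$ such that every real symmetric $L\times L$ matrix $Z$ with zero diagonal has a principal submatrix of size at least $\theta(\epsilon)L$ and norm at most $\epsilon\|Z\|$.*

For a positive definite matrix $\Sigma$ and disjoint index sets $U,T$, call
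$$
\Sigma_{U|T}=\Sigma_{UU}-\Sigma_{UT}\Sigma_{TT}^{-1}\Sigma_{TU}
$$
a *reduction* of $\Sigma$. A reduction of a reduction is a reduction. If $U,T,T'$ partition the indices, block inversion gives
$$
(\Sigma_{U|T})^{-1}=(\Sigma^{-1})_{U|T'}. \tag{A.1}
$$
By interlacing, an interval containing the spectrum of $\Sigma$ contains the spectrum of each reduction.

Let $\mu(\Sigma)=\min|\sigma_{ij|T}|$ and $r(\Sigma)=\min|\rho_{ij|T}|$, with minima over all triples. Neither decreases on passing to a reduction of size at least two. The quantity $r$ is invariant under nonzero rescaling of the variables. By equation A.1 with $|U|=2$, it is also invariant under matrix inversion.

**Lemma 1.** *If $\Sigma$ has size $M\ge2$ and spectrum in $[8/9,9/8]$, then $r(\Sigma)\le500/M$.*

**Proof.** We may assume $M\ge100$ and $r(\Sigma)>0$.

*Step 1: many positive triangles.* Call a $3\times3$ positive definite matrix a positive triangle if the product of its three entries above the diagonal is positive. If the product is negative, sign changes of the variables make all three entries negative. The cofactor formula then shows that the inverse is a positive triangle.

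Choose a uniform random partition $U,T,T'$ with $|U|=3$ and $|T|=\lfloor(M-3)/2\rfloor$. By equation A.1, at least one of $\Sigma_{U|T}$ and $(\Sigma^{-1})_{U|T'}$ is a positive triangle. One of these two events has probability at least $1/2$.

Fixing a suitable $T$ or $T'$ gives a reduction $A=(a_{ij})$ of $\Sigma$ or $\Sigma^{-1}$, of size $L\ge M/2$, in which at least half of the principal $3\times3$ submatrices are positive triangles. Its spectrum lies in $[8/9,9/8]$, and
$$
r(\Sigma)\le r(A)\le\tfrac98\mu(A).
$$
It suffices to show that $\mu(A)\le208/L$.

*Step 2: choosing a pair.* Call a pair heavy if $a_{ij}^2>1/L$. Since $\|A-I\|\le1/8$, each index lies in at most $L/64$ heavy pairs. At most a fraction $3/32$ of all triangles therefore contain a heavy pair. At least a quarter are positive and contain none.

Assign each such triangle to one of its pairs with smallest absolute entry. Some pair $\{i,j\}$ receives at least $\frac14\binom L3/\binom L2\ge L/13$ triangles. After sign changes, $\omega=a_{ij}>0$, and each of their third indices $k$ satisfies
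$$
\omega\le a_{ik},\,a_{jk}\le L^{-1/2}.
$$
If $\omega\le208/L$, we are done, so assume otherwise.

Classify these indices by the integers $u,v\ge0$ for which $a_{ik}\in[2^u\omega,2^{u+1}\omega)$ and $a_{jk}\in[2^v\omega,2^{v+1}\omega)$. Since $\sum_{u,v\ge0}2^{-u-v}=4$, some class $P$ has at least $2^{-u-v}L/52$ elements. With $x=2^u\omega$ and $y=2^v\omega$,
$$
|P|\,xy\ge L\omega^2/52,\qquad xy\le1/L. \tag{A.2}
$$

*Step 3: crossing zero.* Put $a=(a_{ik})_{k\in P}$ and $b=(a_{jk})_{k\in P}$. For $T\subseteq P$, let
$$
f(T)=a_{ij|T}=\omega-a_T^\top A_{TT}^{-1}b_T.
$$
Since $\|A_{TT}^{-1}-I\|\le1/8$,
$$
a_T^\top A_{TT}^{-1}b_T\ge|T|xy-\tfrac18\cdot4|T|xy=\tfrac12|T|xy.
$$
Thus $f(\emptyset)>0$, while $f(T)\le\omega-L\omega^2/208<0$ whenever $|T|\ge|P|/2$.

Suppose $|T|<|P|/2$, and put $R=P\setminus T$. Then
$$
(a_{ik|T})_{k\in R}=a_R-A_{RT}A_{TT}^{-1}a_T.
$$
This vector has norm at most $(1+\frac18\cdot\frac98)\|a\|\le\frac83x\sqrt{|P|}$. The analogous vector for $j$ has norm at most $\frac83y\sqrt{|P|}$. By Cauchy–Schwarz and $|R|>|P|/2$, some $k\in R$ has $|a_{ik|T}a_{jk|T}|\le\frac{128}9xy$. For this $k$,
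$$
|f(T\cup\{k\})-f(T)|=\frac{|a_{ik|T}\,a_{jk|T}|}{a_{kk|T}}\le16xy\le\frac{16}L.
$$
Starting from the empty set, add such indices until $|T|\ge|P|/2$. The function $f$ passes from positive to negative in steps of at most $16/L$. Hence $\mu(A)\le16/L$. □

The next lemma removes the spectral assumption. Its first use of paving is a form of restricted invertibility.

**Lemma 2.** *There is an absolute constant $C_1\ge1$ such that every positive definite $\Sigma$ of size $M\ge2$, with diagonal entries at most $s$, satisfies $\mu(\Sigma)\le C_1s/M$.*

**Proof.** Among reductions of size at least two, choose $A$ maximizing the ratio of its size $L$ to its largest diagonal entry $s(A)$. Then $\mu(\Sigma)\le\mu(A)$ and $s(A)/L\le s/M$. Rescale so that $s(A)=1$. It suffices to show $\mu(A)=O(1/L)$. As $\mu(A)\le1$, we may assume that $L$ exceeds any fixed absolute constant. Maximality gives
$$
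s(A')\ge L'/L\quad\text{for every reduction $A'$ of $A$ of size }L'\ge2. \tag{A.3}
$$

Since $\operatorname{tr}A\le L$, at least $L/2$ eigenvalues of $A$ are at most 2. Let $\Pi$ be the orthogonal projection onto their eigenspaces. Then $A^{-1}\succeq\Pi/2$. Since $\operatorname{tr}\Pi\ge L/2$, at least $L/4$ diagonal entries of $\Pi$ are at least $1/4$.

On these indices, the off-diagonal part of $\Pi$ has norm at most one. Paving with $\epsilon=1/8$ gives a set $U$ with $\Pi_{UU}\succeq I/8$ and $|U|\ge\theta L$, where $\theta=\theta(1/8)/4$. Therefore
$$
A_{U|U^c}=\big((A^{-1})_{UU}\big)^{-1}\preceq16I.
$$

By equation A.3, at most $\max(1,\theta L/2)=\theta L/2$ diagonal entries of this matrix are at most $\theta/2$. On the other indices, of which there are at least $\theta L/2$, let $R$ be its correlation matrix. Then $\|R-I\|\le32/\theta$.

Paving $R-I$ with $\epsilon=\theta/288$ gives a principal submatrix $R'$ with $\|R'-I\|\le1/9$ and size at least $\theta'L\ge2$, where $\theta'>0$ is absolute. By lemma 1,
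$$
\mu(A)\le r(A)\le r(R')\le\frac{500}{\theta'L}.\qquad\square
$$

**Lemma 3.** *There is an absolute constant $C_2\ge1$ such that every positive definite $\Sigma$ of size $M\ge2$, with variance inflation at most $\Phi$, satisfies $r(\Sigma)\le C_2\ell/M$, where $\ell=1+\log\Phi$.*

**Proof.** Standardize the variables and put $w=\lfloor M/\lceil\ell\rceil\rfloor$. If $w<4$, then $M<8\ell$ and the claim is trivial. Otherwise, $w\ge M/(4\ell)$.

For a uniform random ordering $i_1,\dots,i_M$, define
$$
g(t)=E\log\operatorname{Var}(X_{i_{t+1}}\mid X_{i_1},\dots,X_{i_t}),\qquad0\le t<M.
$$
By exchangeability, $g$ is nonincreasing. Its values lie in $[-\log\Phi,0]$. Among $\lceil\ell\rceil$ disjoint blocks of length $w$, one therefore satisfies $g(t)-g(t+w-1)\le1$.

Let $A$ be the covariance matrix of $X_{i_{t+1}},\dots,X_{i_{t+w}}$ given their predecessors. The average over $i$ of the nonnegative numbers $\log(A_{ii}(A^{-1})_{ii})$ has expectation $g(t)-g(t+w-1)$. For some ordering, at least $w/2$ of these numbers are at most 2.

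The correlation matrix $R$ of $A$ on these indices has all conditional variances at least $e^{-2}$. Lemma 2 gives $r(\Sigma)\le r(R)\le e^2\mu(R)\le2e^2C_1/w$. □

For a general graph, the small covariance supplied by lemma 2 might belong to an inactive triple. The next three lemmas address this difficulty. For $h\ge3$, put
$$
\eta_h=\min\left\{\frac{\log\Phi}{h-2},\ \frac{\pi^2\Phi}{(h-2)^2}\right\}.
$$
Splitting the sum at $h-2=\Phi$ gives
$$
\sum_{h\ge3}\eta_h\le\ell^2+2\pi^2. \tag{A.4}
$$

**Lemma 4.** *Let $Z_1,\dots,Z_h$, $h\ge3$, be a gaussian Markov chain with nonzero correlations, variances at most one, and variance inflation at most $\Phi$. Then*
$$
\min_{2\le t<h}\frac{\sigma_{1t|t+1}^2}{\sigma_{11|t+1}}\le\frac{\pi^2}{(h-2)^2},\qquad
\min_{2\le t<h}\rho_{1t|t+1}^2\le\eta_h.
$$

**Proof.** Standardizing can only increase the first quantity and preserves the second. Put $r_t=\rho_{1t}^2=\cos^2\varphi_t$, where the angles $\varphi_t\in(0,\pi/2)$ increase with $t\ge2$. Correlations multiply along the chain, so
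$$
\frac{\sigma_{1t|t+1}^2}{\sigma_{11|t+1}}
=\frac{(r_t-r_{t+1})^2}{r_t(1-r_{t+1})}
=\frac{\sin^2(\varphi_{t+1}-\varphi_t)\,\sin^2(\varphi_{t+1}+\varphi_t)}{\cos^2\varphi_t\,\sin^2\varphi_{t+1}}
\le4(\varphi_{t+1}-\varphi_t)^2.
$$
The inequality uses $\sin(\varphi_{t+1}+\varphi_t)\le2\sin\varphi_{t+1}\cos\varphi_t$. One of the $h-2$ increments is at most $\pi/(2(h-2))$, which proves the first claim. Dividing by $\sigma_{tt|t+1}\ge1/\Phi$ gives the second bound in $\eta_h$.

Finally, $1-\rho_{1t|t+1}^2=(1-r_t)/(1-r_{t+1})$. The product over $2\le t<h$ is at least $1-r_2\ge1/\Phi$. Hence $\sum_t\rho_{1t|t+1}^2\le\log\Phi$, which gives the first bound in $\eta_h$. □

Let $H$ be a connected undirected graph with a root $o$. For $u\ne o$, let $\mathcal D(u)$ be the union of the components of $H-u$ that do not contain $o$. Thus $u$ separates $\mathcal D(u)$ from all remaining nodes. We need three elementary facts, in which paths have no repeated nodes.

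- **F1.** If $v\in\mathcal D(u)$, then $\mathcal D(v)\subset\mathcal D(u)$ and $u\notin\mathcal D(v)$. Indeed, a path from $\mathcal D(v)$ to $o$ visits $v$ and afterward $u$.
- **F2.** If $u\ne u'$ and $\mathcal D(u)$ meets $\mathcal D(u')$, then $u\in\mathcal D(u')$ or $u'\in\mathcal D(u)$. Take a path from a common member to $o$, and suppose it visits $u$ first. A path from $u$ to $o$ avoiding $u'$ would let that member avoid $u'$ as well.
- **F3.** A path from $v\notin\mathcal D(u)$ to $o$ avoids $\mathcal D(u)$. Otherwise, it would visit $u$ twice.

The *height* of $u\ne o$ is the largest $h$ for which there is a chain $u=z_0,z_1,\dots,z_h$ with $z_{t+1}\in\mathcal D(z_t)$. Let $M_h$ count the nodes of height $h$. By F2, nodes of equal height have disjoint sets $\mathcal D(u)$, and consequently $M_{h+1}\le M_h$. Nodes of height zero are not cut vertices. By F1, each node of a chain separates the earlier nodes from the later ones.

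**Lemma 5.** *Let $X$ be gaussian and Markov to the rooted connected graph $H$, with variances at most one, positive margins $\gamma,\lambda$, and variance inflation at most $\Phi$. If $h\ge3$ and $M_h\ge2$, then*
$$
M_h\le\frac{C_1\pi^2}{\gamma(h-2)^2},\qquad M_h\le\frac{C_2\ell\,\eta_h}{\lambda}.
$$

**Proof.** For each node $a$ of height $h$, choose a chain $a,z_1,\dots,z_h$. The variables at $z_1,\dots,z_h$ satisfy lemma 4. For an index $2\le t<h$ to be chosen separately for each $a$, write $(e_a,v_a,w_a)=(z_1,z_t,z_{t+1})$. Consider the regression
$$
X_{v_a}=\beta_aX_{e_a}+\beta'_aX_{w_a}+\zeta_a,\qquad Y_a=\beta_aX_{e_a}.
$$
A path from $v_a$ to $o$ visits $e_a$ and, by F3, avoids $w_a$. So $(e_a,v_a\mid w_a)$ is active, and $\beta_a\ne0$.

Both $v_a$ and $w_a$ lie in $\mathcal D(e_a)$. By the Markov property, $\zeta_a$ is independent of $X_{w_a}$ and all variables outside $\mathcal D(e_a)$. The sets $\mathcal D(a)$ are disjoint. Hence the residuals are independent of each other and of all the $X_{e_c},X_{w_c}$.

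Let $\Omega$ be the set of all $w_a$, and let $A$ be the covariance matrix of $(Y_a)$ given $X_\Omega$. It is positive definite, has size $M_h$, and has variance inflation at most $\Phi$. For a triple $(a,b\mid T)$ of its indices, put $S=\Omega\cup\{e_c:c\in T\}$. Then
$$
\sigma_{v_av_b|S}=A_{ab|T},\qquad \sigma_{v_av_a|S}=A_{aa|T}+\operatorname{Var}\zeta_a. \tag{A.5}
$$
Moreover, $(v_a,v_b\mid S)$ is active. By F3, a path from $v_a$ to $o$ avoids $\mathcal D(v_a)$ and every $\mathcal D(c)$ with $c\ne a$ of height $h$. It therefore avoids $S$. The same holds for $v_b$.

Conditioning reduces variance, so
$$
A_{aa|T}\le\operatorname{Var}(Y_a\mid X_{w_a})=\frac{\sigma_{e_av_a|w_a}^2}{\sigma_{e_ae_a|w_a}}. \tag{A.6}
$$
Choose each $t$ by the first claim of lemma 4. The diagonal of $A$ is then at most $\pi^2/(h-2)^2$. Since $\gamma\le\mu(A)$ by equation A.5, lemma 2 gives the first inequality.

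For the second, choose each $t$ by the second claim of lemma 4. Equation A.6 gives
$$
\frac{A_{aa|T}}{A_{aa|T}+\operatorname{Var}\zeta_a}
\le\frac{\operatorname{Var}(Y_a\mid X_{w_a})}{\operatorname{Var}(Y_a\mid X_{w_a})+\operatorname{Var}\zeta_a}
=\rho_{e_av_a|w_a}^2\le\eta_h.
$$
By equation A.5, $\lambda\le\eta_h\,r(A)$. Now apply lemma 3. □

**Lemma 6.** *Let $X$ be gaussian and Markov to a connected undirected graph $H$ on $k\ge2$ nodes, with variances at most one and variance inflation at most $\Phi$. Then $\gamma=O(1/k)$ and $\lambda=O(\ell^3/k)$, with absolute constants.*

**Proof.** The two margins vanish together, so assume $0<\gamma,\lambda\le1$. Choose an inclusion-minimal nonempty set $W$ such that $H[W]$ is connected and every node of $\Lambda=W^c$ has a neighbor in $W$.

Every triple contained in $\Lambda$ is active, through a path in $W$. Lemmas 2 and 3 give
$$
|\Lambda|\le\min\{C_1/\gamma,\ C_2\ell/\lambda\}, \tag{A.7}
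$$
which also holds when $|\Lambda|\le1$. This settles the case $|W|=1$.

Suppose $|W|\ge2$. If $u$ is not a cut vertex of $H[W]$, then $W\setminus\{u\}$ is connected and contains a neighbor of $u$. By minimality, some node of $\Lambda$ has $u$ as its only neighbor in $W$. Thus at most $|\Lambda|$ nodes of $H[W]$ are not cut vertices.

Given $X_\Lambda$, the vector $X_W$ is Markov to $H[W]$. Its margins are at least $\gamma,\lambda$, and it inherits the bounds on variances and variance inflation. Root $H[W]$ anywhere, and let $h_*$ be the largest height. Since $M_2\le M_1\le M_0\le|\Lambda|$,
$$
k\le1+4|\Lambda|+h_*+\sum_{h\ge3:\,M_h\ge2}M_h. \tag{A.8}
$$
By lemma 5 and equation A.4, the last sum is both $O(1/\gamma)$ and $O(\ell^3/\lambda)$.

It remains to bound $h_*$. Suppose $h_*\ge8$, and put $g=\lfloor h_*/2\rfloor-1$. Take the first $2g+3$ nodes $z_0,z_1,\dots$ of a longest chain. Given $X_\Lambda$, their law is Markov to the path joining them in this order.

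Every triple active in that path is active in $H[W]$. Indeed, for $s<t$, follow a path from $z_t$ toward the root until it reaches $z_s$. It avoids the later chain nodes by F3. Before reaching $z_s$ it stays in $\mathcal D(z_s)$, which contains no earlier chain node.

Root the path on these $2g+3$ nodes at its middle node. It then has two nodes of height $g\ge3$. Lemma 5 gives $(g-2)^2\le C_1\pi^2/\gamma$ and $g-2\le C_2\ell^2/\lambda$. Hence $h_*$ is both $O(1/\gamma)$ and $O(\ell^2/\lambda)$. Substitution into equation A.8, together with equation A.7, completes the proof. □

The last lemma finds an undirected model inside any large connected network, using few conditioning nodes.

**Lemma 7.** *Let a DAG or undirected graph $G$ have a component of at least $4k$ nodes, where $k\ge2$. There are disjoint sets $W,S$, with $|W|=k$ and $|S|<2k$, and a connected undirected graph $H$ on $W$, such that a triple $(i,j\mid T)$ in $W$ is active in $H$ if and only if $(i,j\mid S\cup T)$ is active in $G$.*

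**Proof.** Restrict $G$ to the component. For an undirected graph $F$ and a node set $W$, let $F^W$ join two nodes of $W$ when $F$ has a path between them with no interior node in $W$. Separation in $F$ and $F^W$ agrees for triples in $W$. If $W$ lies in one component of $F$, then $F^W$ is connected. For undirected $G$, take any $W$ of size $k$, $S=\emptyset$, and $H=G^W$.

Now let $G$ be a DAG. Call a node without children a sink, and let $J$ be the set of other nodes. Link two nodes of $J$ if they are adjacent in $G$ or share a child that is a sink. The resulting graph is connected, because a skeleton path can pass through a sink only between two of its parents.

Choose a connected subset $J_0$ of this graph, of size $\min(k,|J|)$, and a spanning tree of $J_0$. Form $S$ by choosing a sink descendant of each node of $J_0$, and a common sink child for each tree link whose ends are not adjacent in $G$. Then $|S|<2k$ and $J_0\subseteq\mathrm{An}(S)\setminus S$. Let $F$ be the moral graph of $\mathrm{An}(S)$ with $S$ deleted. By construction, $F[J_0]$ is connected.

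If $|J|\ge k$, take $W=J_0$ and $H=F^W$. For every triple in $W$, we have $\mathrm{An}(\{i,j\}\cup S\cup T)=\mathrm{An}(S)$. The claim follows from the moralization criterion.

If $|J|<k$, at least $k$ sinks lie outside $S$. Let $W$ consist of $k$ of them, and let $H$ be complete. Any $i,j\in W$ have parents in $J=J_0$. This set is disjoint from $S\cup T$ and is connected in the moral graph of every ancestral set containing $S$. Hence every $(i,j\mid S\cup T)$ is active. □

**Proof of theorem 1.** For part ii, first standardize the variables, which preserves $\lambda_m$ and $\Phi_m$. An edge gives an active triple with empty conditioning set, so $\gamma_m,\lambda_m\le1$. This settles the case $m_*<8$.

Otherwise, apply lemma 7 with $k=\lfloor m_*/4\rfloor\ge m_*/8$. Given $X_S$, the vector $X_W$ is Markov to $H$. Since $|S|+|W|\le3k\le m$, its margins are at least $\gamma_m$ and $\lambda_m$, and its variance inflation is at most $\Phi_m$. Lemma 6 gives both claims. □

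## References

Anderson, T. W. (2003). *An introduction to multivariate statistical analysis* (3rd ed.). Hoboken, NJ: Wiley.

Bourgain, J., & Tzafriri, L. (1987). Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel Journal of Mathematics*, 57, 137–224.

Bresler, G. (2015). Efficiently learning Ising models on arbitrary graphs. In *Proceedings of the 47th ACM Symposium on Theory of Computing*.

Drton, M., Henckel, L., Hollering, B., & Misra, P. (2024). *Faithlessness in Gaussian graphical models*. arXiv:2404.05306.

Fan, J., & Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society, B*, 70, 849–911.

Jain, V., Koehler, F., & Risteski, A. (2019). Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: A unified perspective. In *Proceedings of the 51st ACM Symposium on Theory of Computing*. arXiv:1808.07226.

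Kalisch, M., & Bühlmann, P. (2007). Estimating high-dimensional directed acyclic graphs with the PC-algorithm. *Journal of Machine Learning Research*, 8, 613–636.

Lauritzen, S. L. (1996). *Graphical models*. Oxford: Oxford University Press.

Marcus, A. W., Spielman, D. A., & Srivastava, N. (2015). Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Mathematics*, 182, 327–350.

Raghavendra, P., & Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proceedings of the 23rd ACM-SIAM Symposium on Discrete Algorithms*.

Uhler, C., Raskutti, G., Bühlmann, P., & Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. *Annals of Statistics*, 41, 436–463.

Wang, W., Wainwright, M. J., & Ramchandran, K. (2010). Information-theoretic bounds on model selection for Gaussian Markov random fields. In *Proceedings of the IEEE International Symposium on Information Theory*.

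Xu, S., Jia, B., & Liang, F. (2019). Learning moral graphs in construction of high-dimensional Bayesian networks for mixed data. *Neural Computation*, 31, 1183–1214.

Zhang, J., & Spirtes, P. (2003). Strong faithfulness and uniform consistency in causal inference. In *Proceedings of the 19th Conference on Uncertainty in Artificial Intelligence*.
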